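\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\F}{\mathcal{F}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ans}{\mathrm{Answers}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\out}{\mathsf{OUT}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\Expand}{\mathrm{Expand}}
\newcommand{\vic}{\textup{Vicu\~na}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Vicu\~na: A Short Proof that Conjunctive Queries\\
Can Be Evaluated in Near-Submodular-Width Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed conjunctive query and every fixed $\delta>0$, the output of the
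query can be computed deterministically in time $O(N^{w+\delta}+\out)$, where
$N$ is the input size, $\out$ is the output size, and $w$ is the free-connex
submodular width. We give a short proof of this known theorem. Our algorithm,
Vicu\~na, applies two relational operations in all possible ways for a constant
number of rounds, and then runs the Yannakakis algorithm once per tree
decomposition. The analysis follows a single answer. It prices each set of
variables by the cheapest relation that covers the set and agrees with the
answer, charging a relation for its size and for the round that created it. One
counting inequality shows that this price is almost submodular. The proof needs
no recursion, no consistency or uniformity invariant, and no potential function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\para{Background}
How fast can a fixed conjunctive query be evaluated on a database of size $N$?
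For combinatorial algorithms, the best exponent known in general is the
\emph{submodular width} $w$ of the query, a measure due to Marx~\cite{marx}.
Algorithms that exploit it use different tree decompositions for different
answers. The known ones are listed below, with their bounds for Boolean queries;
$\delta$ is an arbitrary positive constant.
\begin{itemize}
\item Marx~\cite{marx} splits an instance into consistent and uniform pieces,
and reads a polymatroid off the relation sizes in each piece. The refinement by
Berkholz and Schweikardt~\cite{bs} has exponent $2w+\delta$.

\item \emph{PANDA}, by Abo Khamis, Ngo, and Suciu~\cite{panda17,panda}, obtains
a proof of a Shannon inequality by linear programming duality and turns its
steps into relational operations. It takes time $N^w$ up to a polylogarithmic
factor, which \emph{PANDAExpress}~\cite{express} lowers to one logarithm.

\item \emph{Jaguar}, by Abo Khamis and Chen~\cite{jaguar}, has exponent
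$w+\delta$. It decides what to join and what to split by inspecting a set
function that it updates as it runs.

\item \emph{Guanaco}, by the same authors~\cite{guanaco}, also has exponent
$w+\delta$. Its proof is the simplest earlier one that we know, and the closest
to ours. It uses a linear-time consistency procedure; a recursive procedure that
makes all degrees in all relations uniform at once, and terminates by a
potential argument; and an outer recursion that adds joins, restoring
consistency and uniformity after each, until the relation sizes yield a
polymatroid.
\end{itemize}

\para{Contributions}
We prove the guarantee of the main theorem of~\cite{guanaco} with a simpler
algorithm and a shorter analysis. For every fixed query, with any set of free
variables, and every fixed $\delta>0$, our algorithm \emph{Vicu\~na} computes
the output deterministically in time $O(N^{w+\delta}+\out)$
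(Theorem~\ref{thm:main}). The only result about query evaluation that we import
is the Yannakakis algorithm for acyclic queries.

Most of the work in~\cite{guanaco} goes into making one set function describe
all the answers of a sub-instance at once. We drop this requirement. Each answer
gets its own set function, which appears only in the analysis. The algorithm
then has no consistency or uniformity to restore and no sub-instances to recurse
on: it just enlarges one family of relations. In place of a termination
argument, the set function charges a small amount per round. The key observation
is that this charge barely disturbs submodularity, provided that we split the
\emph{older} of the two relations being combined.

Several ingredients are borrowed. Splitting a relation by degree is
classical~\cite{ayz,jr}, and Lemma~\ref{lem:slice} is a form of the inequality
behind the partitioning step of PANDA. Capped logarithms of relation sizes serve
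as set functions in~\cite{marx,bs,jaguar,guanaco}. The quadratic correction in
Proposition~\ref{prop:approx} is Marx's device, also used
in~\cite{bs,guanaco}. The analysis of PANDAExpress already reasons about one
answer at a time, though it does so along the proof of a Shannon inequality.
Finally, adding a charge for time to a description length is the idea of Levin's
complexity~\cite{levin}, and Shannon inequalities for resource-bounded
descriptions of an individual tuple are studied in~\cite{bgrs}.

\section{Preliminaries}
\label{sec:prelims}

A query is given by a hypergraph $H=(V,E)$, whose vertices are the variables,
and a set $X\subseteq V$ of free variables. Both are fixed, and $n=|V|\ge1$. We
assume that every variable lies in an edge. (A variable in no edge can be
deleted if it is not free, and makes the width infinite if it is free.)

\subsection{Tree decompositions}

A \emph{tree decomposition} of $H$ is a tree whose nodes carry subsets of $V$,
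called \emph{bags}, such that every edge of $H$ is contained in a bag and, for
every variable, the nodes whose bags contain it form a subtree. It is
\emph{free-connex} if $X$ is empty or is the union of the bags of some subtree.
Only finitely many sets of bags are possible. We fix a finite collection $\TD$
that contains one free-connex tree decomposition for each set of bags that such
a decomposition can have, and we write $B\in\tau$ when $B$ is a bag of $\tau$.

\subsection{Submodular width}

Let $\eta\ge0$. A real function $g$ on the subsets of $V$ is an
\emph{$\eta$-polymatroid} if $g(\emptyset)=0$, if $g(S)\le g(T)$ whenever
$S\subseteq T$, and if
\[
 g(S\cup T)+g(S\cap T)\le g(S)+g(T)+\eta\qquad\text{for all }S,T\subseteq V.
\]
A \emph{polymatroid} is a $0$-polymatroid. We call $g$ \emph{edge-dominated} if
$g(e)\le1$ for all $e\in E$. The \emph{submodular width} is
\[
 w=\subw(H,X)=\sup_h\ \min_{\tau\in\TD}\ \max_{B\in\tau}\ h(B),
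\]
where $h$ ranges over the edge-dominated polymatroids. Every such $h$ satisfies
$h(S)\le|S|$, and $h(S)=\min(1,|S|)$ is one of them, so $1\le w\le n$. The
definition tolerates a small error in submodularity.

\begin{prop}
\label{prop:approx}
If $g$ is an edge-dominated $\eta$-polymatroid, then some $\tau\in\TD$ has
$g(B)\le(1+\eta n^2)\,w$ for all $B\in\tau$.
\end{prop}

\begin{proof}
The function $\varphi(S)=n^2-|V\setminus S|^2$ is monotone, vanishes at
$\emptyset$, is at most $n^2$, and satisfies
\[
 \varphi(S)+\varphi(T)-\varphi(S\cup T)-\varphi(S\cap T)
 =2\,|S\setminus T|\,|T\setminus S|.
\]
Hence $g+\eta\varphi$ is a polymatroid: for nested $S,T$ submodularity is
trivial, and for other pairs $\eta\varphi$ supplies a slack of at least $2\eta$.
So $h=(g+\eta\varphi)/(1+\eta n^2)$ is an edge-dominated polymatroid, and some
$\tau\in\TD$ has $h(B)\le w$ for all $B\in\tau$. The claim follows because
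$g\le(1+\eta n^2)\,h$.
\end{proof}

\subsection{Configurations}

A \emph{relation} $R$ on a set $\var(R)\subseteq V$ is a set of maps, called
\emph{tuples}, from $\var(R)$ to a finite domain $D$. We write $t\res Y$ for the
restriction of a map to $Y$, and $R\res Y=\{t\res Y: t\in R\}$ for the
\emph{projection} of a relation. The \emph{join} $Q\bowtie R$ consists of the
maps on $\var(Q)\cup\var(R)$ that restrict to a tuple of $Q$ and to a tuple of
$R$. A relation $R$ \emph{admits} a map $f\colon V\to D$ if
$f\res\var(R)\in R$. Projections and joins of relations that admit $f$ also
admit $f$.

The input is a \emph{configuration} $C=(F_e)_{e\in E}$, where $F_e$ is a
relation on $e$. An \emph{answer} is a map $f\colon V\to D$ admitted by every
$F_e$, and $\ans(C)$ is the set of answers. The task is to compute
$\ans(C)\res X$, whose size we denote by $\out$. Let $N$ be the number of input
tuples, or $2$ if there are fewer. All logarithms in the proofs are to base $N$.

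We work on a word RAM, and constants may depend on $H$, $X$, and $\delta$. One
initial comparison sort, whose cost is within $O(N^{w+\delta})$, renames the
values in the input as integers of magnitude $O(N)$. After that, radix sort
groups or deduplicates any $M$ tuples in time $O(N+M)$.

\begin{prop}[Yannakakis algorithm~\cite{yannakakis,bdg}]
\label{prop:yannakakis}
Let $\tau\in\TD$. Given a relation $G_B$ on each bag $B\in\tau$, with $M$ tuples
in total, the set $A=(\bowtie_{B\in\tau}G_B)\res X$ can be computed in time
$O(N+M+|A|)$.
\end{prop}

\section{Intuition}
\label{sec:intuition}

This section is informal and is not used in the proofs. Take the Boolean
$4$-cycle query, with relations $F_{ab},F_{bc},F_{cd},F_{da}$ and width $3/2$.
Cut $F_{bc}$ into \emph{slices}, so that within a slice all values of $b$ occur
about equally often. Cut $F_{da}$ in the same way according to $d$. Now follow
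one answer $f$ through the argument of Alon, Yuster, and Zwick~\cite{ayz}.
\begin{itemize}
\item Suppose that $f(b)$ and $f(d)$ each occur at most $\sqrt N$ times in their
slices. Joining these slices with $F_{ab}$ and $F_{cd}$, respectively, gives
relations on the bags $abc$ and $cda$.
\item Otherwise one of the two slices projects to at most about $\sqrt N$ values
of $b$ or of $d$. Joining this projection with each of the two input relations
that avoid its variable gives relations on the bags $bcd$ and $dab$.
\end{itemize}
In either case, every bag of some tree decomposition receives a relation that
admits $f$ and has at most about $N^{3/2}$ tuples. An algorithm need not know
this plan. It produces these relations anyway if it forms all projections and
all small joins of slices for two rounds.

The same works for every query, for the following reason. Let $Q$ and $R$ be
relations, and take a slice of $R$ in which each value of their common variables
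occurs about $\Delta$ times. Its projection to the common variables has at most
about $|R|/\Delta$ tuples, and its join with $Q$ has at most about $|Q|\Delta$.
The product is $|Q||R|$, which on a logarithmic scale is the submodular
inequality.

To bound the number of rounds, we add $\epsilon k$ to the logarithmic size of a
relation created in round $k$. Suppose that $Q$ comes from round $k$ and $R$
from round $j\le k$. The join is available in round $k+1$. The projection does
not depend on the tuples of $Q$, so it is available already in round $j+1$. Thus
the total charge rises by only $2\epsilon$, however far apart $j$ and $k$ are.

\section{Expand subroutine}
\label{sec:expand}

Given $\delta>0$, fix rational constants $\epsilon>0$ and $w^+$ such that
\begin{equation}
\label{eq:parameters}
 (1+3\epsilon n^2)\,w<w^+\le w+\delta,
 \qquad\text{and put}\qquad K=\lceil w^+/\epsilon\rceil .
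\end{equation}

Let $R$ be a relation and let $Y\subseteq\var(R)$. The \emph{$Y$-degree} of a
tuple $t\in R$ is the number of tuples of $R$ that agree with $t$ on $Y$. For
each integer $i\ge0$, the tuples with $Y$-degree in
$[N^{i\epsilon},N^{(i+1)\epsilon})$, if there are any, form a \emph{$Y$-slice}
of $R$. The $Y$-slices partition $R$.

\begin{lemma}
\label{lem:slice}
Let $Q$ and $R$ be relations, let $Y=\var(Q)\cap\var(R)$, and let $P$ be a
$Y$-slice of $R$. Then
\[
 |P\res Y|\cdot|Q\bowtie P|\le N^{\epsilon}\,|Q|\,|R|.
\]
\end{lemma}

\begin{proof}
Let $i$ be the index of the slice. Each tuple of $P\res Y$ has at least
$N^{i\epsilon}$ extensions in $R$, so $|P\res Y|\le|R|/N^{i\epsilon}$. Each
tuple of $Q$ agrees on $Y$ with at most $N^{(i+1)\epsilon}$ tuples of $P$, so
$|Q\bowtie P|\le|Q|\,N^{(i+1)\epsilon}$.
\end{proof}

The subroutine $\Expand$ (Algorithm~\ref{alg:expand}) adds to a family of
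relations all projections of this kind, and all joins of this kind that are
small enough.

\begin{algorithm}[ht]
\caption{$\Expand$(family $\F$ of relations)}
\label{alg:expand}
\begin{algorithmic}[1]
\State $\F':=\F$
\For{each $R\in\F$, each $Y\subseteq\var(R)$, and each $Y$-slice $P$ of $R$}
  \State Add $P\res Y$ to $\F'$ \label{line:project}
  \For{each $Q\in\F$ with $\var(Q)\cap\var(R)=Y$}
    \State Add $Q\bowtie P$ to $\F'$ if it has at most $N^{w^+}$ tuples
    \label{line:join}
  \EndFor
\EndFor
\State \Return $\F'$
\end{algorithmic}
\end{algorithm}

Let $\F_0$ consist of the input relations $F_e$ together with the relation on
$\emptyset$ whose one tuple is the empty map. Define
$\F_{k+1}=\Expand(\F_k)$ for all $k\ge0$, so that
$\F_0\subseteq\F_1\subseteq\cdots$.

\begin{lemma}
\label{lem:expand}
For each fixed $k$, the family $\F_k$ consists of $O(1)$ relations, each with at
most $N^{w^+}$ tuples, and can be computed in time $O(N^{w^+})$.
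\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ holds since $w^+\ge1$. A relation with
at most $N^{w^+}$ tuples has at most $K+1$ slices for each $Y$. So the loops of
$\Expand(\F_k)$ make $O(1)$ iterations, and each relation added has at most
$N^{w^+}$ tuples. Grouping tuples by their restrictions to $Y$ yields the
slices, their projections, and the size of each join in time $O(N^{w^+})$. A
join is written out only if it passes the size test, which again takes time
$O(N^{w^+})$.
\end{proof}

\section{Vicu\~na algorithm}
\label{sec:main}

The main algorithm (Algorithm~\ref{alg:main}) runs $K$ rounds of $\Expand$,
fills every bag from the relations obtained, and evaluates every tree
decomposition.

\begin{algorithm}[ht]
\caption{$\vic_{H,X,\delta}$(configuration $C$), with $\epsilon,w^+,K$ as
in~\eqref{eq:parameters}}
\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\F_K$
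\For{each $B\subseteq V$}
  \State $G_B:=$ the union of $R\res B$ over all $R\in\F_K$ with
  $B\subseteq\var(R)$
  \State Keep in $G_B$ only the tuples $t$ with $t\res e\in F_e$ for all edges
  $e\subseteq B$ \label{line:filter}
\EndFor
\For{each $\tau\in\TD$}
  \State Compute $A_\tau:=(\bowtie_{B\in\tau}G_B)\res X$ by
  Proposition~\ref{prop:yannakakis}
\EndFor
\State \Return $\bigcup_{\tau\in\TD}A_\tau$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[soundness and time bound]
\label{lem:time}
Algorithm~\ref{alg:main} returns a subset of $\ans(C)\res X$ and runs in time
$O(N^{w+\delta}+\out)$.
\end{lemma}

\begin{proof}
Every edge lies in a bag of $\tau$, so by line~\ref{line:filter} every tuple of
$\bowtie_{B\in\tau}G_B$ is an answer. Hence $A_\tau\subseteq\ans(C)\res X$, and
in particular $|A_\tau|\le\out$. By Lemma~\ref{lem:expand}, the relations $G_B$
have size $O(N^{w^+})$ and are computed in time $O(N^{w^+})$. The constantly
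many sets $A_\tau$, and their union, therefore take time $O(N^{w^+}+\out)$.
Finally, $w^+\le w+\delta$.
\end{proof}

It remains to show that no answer is missed. Fix an answer $f$. For
$S\subseteq V$, define the \emph{price} of $S$ as
\[
 g(S)=\min\Bigl(\{w^+\}\cup\bigl\{\log|R|+\epsilon k\ :\ k\ge0,\ R\in\F_k,\
 S\subseteq\var(R),\ R\text{ admits }f\bigr\}\Bigr).
\]
Here $k$ is not limited to the rounds that the algorithm performs. However, a
relation that admits $f$ is nonempty, so all terms are nonnegative, and every
term below $w^+$ has $k<K$. In particular, the minimum exists.

\begin{lemma}
\label{lem:price}
The function $g$ is an edge-dominated $3\epsilon$-polymatroid.
\end{lemma}

\begin{proof}
The relations in $\F_0$ give $g(\emptyset)=0$ and $g(e)\le\log|F_e|\le1$ for
$e\in E$. Enlarging $S$ only removes terms from the minimum, so $g$ is monotone.

Let $S,T\subseteq V$. If $g(S)=w^+$, then $g(S\cup T)\le g(S)$ and
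$g(S\cap T)\le g(T)$, and we are done. The case $g(T)=w^+$ is symmetric.
Otherwise
\[
 g(S)=\log|Q|+\epsilon k\qquad\text{and}\qquad g(T)=\log|R|+\epsilon j,
\]
where $Q\in\F_k$ and $R\in\F_j$ admit $f$, with $S\subseteq\var(Q)$ and
$T\subseteq\var(R)$. By symmetry we may assume $j\le k$. Put
$Y=\var(Q)\cap\var(R)$, and let $P$ be the $Y$-slice of $R$ that admits $f$.

The projection $P\res Y$ admits $f$, and its variables include $S\cap T$. It
belongs to $\F_{j+1}$ by line~\ref{line:project} of $\Expand$. Hence
\[
 g(S\cap T)\le\log|P\res Y|+\epsilon(j+1).
\]
The join $Q\bowtie P$ admits $f$, and its variables include $S\cup T$. Since
$Q,R\in\F_k$, line~\ref{line:join} of $\Expand$ puts it in $\F_{k+1}$ unless
$\log|Q\bowtie P|>w^+$. As $g\le w^+$, in both cases
\[
 g(S\cup T)\le\log|Q\bowtie P|+\epsilon(k+1).
\]
Adding these inequalities and applying Lemma~\ref{lem:slice} gives
\[
 g(S\cap T)+g(S\cup T)\le\epsilon+\log|Q|+\log|R|+\epsilon(j+k+2)
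 =g(S)+g(T)+3\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}[completeness]
\label{lem:complete}
For every answer $f$ there is a $\tau\in\TD$ with $f\res X\in A_\tau$.
\end{lemma}

\begin{proof}
Let $g$ be the price function of $f$. By Lemma~\ref{lem:price},
Proposition~\ref{prop:approx}, and~\eqref{eq:parameters}, some $\tau\in\TD$ has
$g(B)\le(1+3\epsilon n^2)\,w<w^+$ for all $B\in\tau$. So for each $B\in\tau$
there are $k<K$ and a relation $R\in\F_k\subseteq\F_K$ that admits $f$ and has
$B\subseteq\var(R)$. Thus $f\res B$ is placed in $G_B$, and it survives
line~\ref{line:filter} of Algorithm~\ref{alg:main} because $f$ is an answer.
Hence $f$ belongs to $\bowtie_{B\in\tau}G_B$.
\end{proof}

The main theorem now follows.

\begin{theorem}
\label{thm:main}
Let a hypergraph $H=(V,E)$, a set $X\subseteq V$, and a constant $\delta>0$ be
fixed. For every configuration $C$ with hypergraph $H$, the deterministic
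algorithm $\vic_{H,X,\delta}$ computes $\ans(C)\res X$ in time
$O(N^{\subw(H,X)+\delta}+\out)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:time} gives the time bound and one inclusion, and
Lemma~\ref{lem:complete} gives the other.
\end{proof}

\begin{note}
For a Boolean query we have $X=\emptyset$ and $\out\le1$. The last stage then
only tests whether one of the acyclic joins $\bowtie_{B\in\tau}G_B$ is nonempty,
which takes one bottom-up pass of semijoins per decomposition.
\end{note}

\section{Conclusion}
\label{sec:conclusion}

An exponent arbitrarily close to the submodular width can be reached without
making an instance uniform and without choosing which relations to combine. A
constant number of rounds of slicing, projecting, and joining is enough, because
the prices seen by each single answer are almost submodular. The argument leaves
two questions.

\paragraph*{The dependence on $\delta$.}
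A round may roughly square the number of relations, so our bound on the hidden
constant is doubly exponential in $K$, and $K$ grows like $1/\delta$. This is a
worse dependence on $\delta$ than the analysis of~\cite{guanaco} gives, and we
do not recover the $O(N^w\log N)$ bound of~\cite{express}. Can the families
$\F_k$ be pruned substantially while keeping the proof as short?

\paragraph*{Counting.}
One answer may be found through several tree decompositions, so their answer
counts cannot simply be added. Whether answers can be counted in
submodular-width time is open, even for queries in which all variables are free;
see~\cite{bg}.

\end{document}
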